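\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\lrgd}{\mathsf{FedLRGD}}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Analysis of Federated Low Rank Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jadbabaie, Makur, and Shah introduced Federated Low Rank Gradient Descent ($\lrgd$) to minimize an empirical risk whose loss is strongly convex in the parameter and H\"older smooth in the data. Their main theorem prescribes a rank $r$ and an iteration count $S$ for which the algorithm reaches accuracy $\epsilon$ with federated oracle complexity $r^2+rs+rS+\phi mr$. Here $m$ clients hold $s$ samples each, and $\phi$ is the relative cost of communication. We give a short, self-contained proof of this theorem with its original constants and without two of its non-singularity assumptions. The matrix perturbation analysis at the center of the original proof is replaced by one linear dependence among $r+1$ point evaluations. The same dependence exposes a defect in the statement: its conditioning assumption cannot hold at the prescribed rank. Our proof does not appeal to this conflict, and it yields the same conclusion under hypotheses that we show can be met.
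\end{abstract}

\section{Introduction}
\label{sec:intro}

Given data $x^{(1)},\dots,x^{(n)}\in[0,1]^d$ and a loss function $f:[0,1]^d\times\R^p\to\R$, \emph{empirical risk minimization} (ERM) asks for an approximate solution of
\begin{equation}
\label{eq:erm}
F_*\triangleq\min_{\theta\in\R^p}F(\theta),\qquad
F(\theta)\triangleq\frac1n\sum_{j=1}^n f(x^{(j)};\theta).
\end{equation}
One step of gradient descent (GD) on \eqref{eq:erm} takes $n$ gradients of $f$. When $\nabla_\theta f$ depends smoothly on the data, these gradients can be inferred from far fewer. Jadbabaie, Makur, and Shah developed this idea first through local polynomial regression \cite{JMS-LPI}, and then through low rank approximation in a federated setting \cite{JMS}. More recently, Lee, Lu, and Makur analyzed a centralized method that interpolates gradients on cubical patches \cite{LLM}.

This paper concerns the main result of the federated work, \cite[Theorem 2]{JMS}. We recall its proof and the related literature in Section~\ref{sec:related}, and list our contributions in Section~\ref{sec:contrib}.

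\subsection{Federated Learning and Cross Approximation}
\label{sec:related}

In the $\lrgd$ algorithm of \cite{JMS}, a server holds $r$ of the samples. The clients express their partial derivatives as linear combinations of the server's, fitting the weights at $r$ parameter values. The server then uses these weights at all other parameter values and runs GD alone. The difficulty is to bound the error of this extrapolation.

The only earlier proof we know is the original one. It builds a piecewise polynomial surrogate for each partial derivative on a minimal $\ell^1$-covering of the cube. It then defines a second family of weights for the surrogate, assuming that two further matrices are invertible. Finally, it compares the two families through a perturbation bound for matrix inverses, and carries the difference through to the gradient.

The extrapolation formula is known in numerical linear algebra as \emph{cross}, skeleton, or CUR approximation \cite{GTZ}. Its perturbation theory is developed in \cite{HH}, where the sampled block of the low rank surrogate is likewise assumed to have the rank of the surrogate. Entrywise bounds for blocks of maximal determinant are due to Goreinov and Tyrtyshnikov \cite{GT01,GT11} and Schneider \cite{Schneider}; see \cite{Ullrich} for recent refinements. Like those entrywise arguments, ours adjoins one point at a time to the sampled ones. Its main tool, a functional on $r+1$ points that annihilates an $r$-dimensional space, is classical in Chebyshev approximation (cf.\ \cite{Cheney}).

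\subsection{Main Contributions}
\label{sec:contrib}

\begin{enumerate}
\item We bound the extrapolation error in a few lines (Lemma~\ref{lem:cross}). The argument needs no covering numbers, surrogate weights, or perturbed inverses.
\item We deduce \cite[Theorem 2]{JMS} for the same algorithm, with the same rank, iteration count, and complexity (Theorem~\ref{thm:main}). The two invertibility assumptions on the surrogate are dropped, and no result of \cite{JMS} is invoked.
\item We show that the hypotheses of that theorem are inconsistent, even when conditioning is required only of the matrices that the algorithm forms (Proposition~\ref{prop:conflict}). We then give a satisfiable replacement under which the conclusion is unchanged (Proposition~\ref{prop:volume}). The proof of Theorem~\ref{thm:main} uses neither proposition.
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:results} states and discusses the results. Sections~\ref{sec:lemmas} and~\ref{sec:proof} contain the whole proof of the main theorem, and Section~\ref{sec:conclusion} concludes. The two propositions are proved in the appendices.

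\section{Formal Setup}
\label{sec:setup}

\subsection{Notational Preliminaries}

We write $[k]=\{1,\dots,k\}$, $\|\cdot\|_q$ for the $\ell^q$-norm, and $\|\cdot\|_{\op}$ for the spectral norm. For $\eta,L_2>0$, let $l=\lceil\eta\rceil-1$. A function $h:[0,1]^d\to\R$ is \emph{$(\eta,L_2)$-H\"older} if it is $l$ times differentiable and each partial derivative $\partial^\nu h$ of order $l$ satisfies
\[
|\partial^\nu h(y)-\partial^\nu h(z)|\le L_2\|y-z\|_1^{\eta-l}\qquad\text{for all }y,z\in[0,1]^d.
\]
For $\Omega\subseteq\R^p$, a function $g:[0,1]^d\times\Omega\to\R$ has \emph{$\rho$-rank at most $r$} if there is a linear space $V$ of functions on $[0,1]^d$, with $\dim V\le r$, such that every $g(\cdot;\theta)$ with $\theta\in\Omega$ is uniformly within $\rho$ of a member of $V$.

\subsection{Assumptions on Loss Function}
\label{sec:assumptions}

The server holds $x^{(1)},\dots,x^{(r)}$. The other samples are divided among $m$ clients, $s$ to each, so that $n=r+ms$. The server picks parameter values $\vartheta^{(1)},\dots,\vartheta^{(r)}$ and a starting point $\theta^{(0)}$ in $\R^p$. For $i\in[p]$, put
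\[
g_i\triangleq\frac{\partial f}{\partial\theta_i},\qquad
G^{(i)}\triangleq\big[g_i(x^{(j)};\vartheta^{(k)})\big]_{j,k\in[r]}.
\]
Given an accuracy $\epsilon>0$, let $\Omega\subseteq\R^p$ be any set that contains every $\vartheta^{(k)}$ and the sublevel set $\{\theta:F(\theta)\le F(\theta^{(0)})+\epsilon\}$. We consider the following assumptions, with constants $L_1>\mu>0$, $\alpha\ge1$, and $B>0$.
\begin{enumerate}
\item[A1)] \textbf{Smoothness in parameter:} $\nabla_\theta f(x;\cdot)$ is $L_1$-Lipschitz in the $\ell^2$-norm for every $x$.
\item[A2)] \textbf{Strong convexity:} $f(x;\cdot)$ is $\mu$-strongly convex for every $x$. We set $\kappa\triangleq L_1/\mu$.
\item[A3)] \textbf{Smoothness in data:} $g_i(\cdot;\theta)$ is $(\eta,L_2)$-H\"older for all $i\in[p]$ and $\theta\in\Omega$.
\item[A4)] \textbf{Conditioning:} Each $G^{(i)}$ is invertible, and $\|(G^{(i)})^{-1}\|_{\op}\le r^\alpha$.
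\item[A5)] \textbf{Boundedness:} $|g_i|\le B$ on $[0,1]^d\times\Omega$ for all $i\in[p]$.
\end{enumerate}
The hypotheses of \cite{JMS} include A1--A5 with $\Omega=\R^p$; the requirement $\kappa>1$ is implicit in the formulas there. That paper also imposes A4 on all tuples of distinct samples and parameter values, and it makes two assumptions called non-singularity of monomials and non-singularity of approximation. We need none of these additions.

\subsection{Federated Oracle Complexity}

Computation proceeds in epochs, and a client may upload one vector in $\R^p$ per epoch. Broadcasts by the server are free. As in \cite[Theorem 2]{JMS}, all clients are active. Let $\phi>0$ be the cost of an upload, measured in gradient computations.

\begin{definition}[Federated Oracle Complexity {\cite[Definition 1]{JMS}}]
Suppose that in epoch $t$ of an algorithm $\mathcal A$, either the server or each client computes $b_t\ge0$ gradients of $f$. If the clients upload in $U$ of the epochs, then $\Gamma(\mathcal A)\triangleq\sum_t b_t+\phi mU$.
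\end{definition}

\section{Main Results and Discussion}
\label{sec:results}

We first state two approximation lemmas. We then describe the algorithm, state the theorem, and examine its hypotheses.

\subsection{Low Rank Approximation}

The first lemma is the standard piecewise Taylor approximation, which was used to bound rank in \cite{Xu} and in \cite{JMS}. A plain grid of cubes turns out to give constants at least as good as those obtained from $\ell^1$-coverings in \cite{JMS}.

\begin{lemma}[Rank of Smooth Functions]
\label{lem:grid}
Let $g(\cdot;\theta)$ be $(\eta,L_2)$-H\"older for all $\theta\in\Omega$. For every integer $r\ge2^{d+1}(l+d)^d$, the function $g$ has $\rho_r$-rank at most $r$, where
\[
\rho_r\triangleq\frac{L_2(2l+2d)^\eta}{l!}\,r^{-\eta/d}.
\]
\end{lemma}

For the second lemma, let $\bg(\theta)\in\R^r$ be the column vector with entries $g(x^{(j)};\theta)$, $j\in[r]$, and let $G$ be the matrix with columns $\bg(\vartheta^{(1)}),\dots,\bg(\vartheta^{(r)})$. When $G$ is invertible, define weights $w(x)\in\R^r$ by
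\begin{equation}
\label{eq:weights}
w(x)^\T\bg(\vartheta^{(k)})=g(x;\vartheta^{(k)})\qquad\text{for all }k\in[r].
\end{equation}

\begin{lemma}[Extrapolation Error]
\label{lem:cross}
Let $g:[0,1]^d\times\Omega\to[-B,B]$ have $\rho$-rank at most $r$. Suppose that $G$ is invertible, $r\|G^{-1}\|_{\op}\le M$, and $M\rho\le\frac12$. Then, for all $x\in[0,1]^d$ and $\theta\in\Omega$,
\[
\big|g(x;\theta)-w(x)^\T\bg(\theta)\big|\le2(1+BM)^2\rho.
\]
\end{lemma}

Both lemmas are proved in Section~\ref{sec:lemmas}.

\subsection{Federated Low Rank Gradient Descent}

Write $\bg_i$ and $w_i$ for the vectors above when $g=g_i$. The algorithm \cite[Algorithm 1]{JMS} runs as follows.
\begin{enumerate}
\item \emph{Epoch $1$.} The server computes $r^2$ gradients, forms the matrices $G^{(i)}$, and inverts them.
\item \emph{Epochs $2$ to $r+1$.} The server broadcasts the inverses and the $\vartheta^{(k)}$. Each client computes $rs$ gradients and, for every $i\in[p]$, sums $w_i(x)$ over its samples $x$. It uploads these $rp$ numbers, $p$ per epoch.
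\item \emph{Epoch $r+2$.} For $t=0,\dots,S-1$, the server sets $\theta^{(t+1)}=\theta^{(t)}-\widehat{\nabla F}(\theta^{(t)})/L_1$, where
\begin{equation}
\label{eq:estimate}
\widehat{\nabla F}_i(\theta)\triangleq\frac1n\sum_{j=1}^r g_i(x^{(j)};\theta)+\frac1n\sum_{j=r+1}^n w_i(x^{(j)})^\T\bg_i(\theta).
\end{equation}
Each step takes $r$ gradients. The output is $\theta^{(S)}$.
\end{enumerate}

\subsection{Federated Oracle Complexity of \texorpdfstring{$\lrgd$}{FedLRGD}}

We abbreviate the constants of \cite[Theorem 2]{JMS} by
\[
Q\triangleq\frac{9(B+3)^4p}{2\mu},\qquad
\Delta\triangleq F(\theta^{(0)})-F_*+Q,\qquad
A\triangleq\frac{L_2\,\eta\,e^{\eta(d+1)/d}\,d^{\eta/(2d)}(2\eta+2d)^\eta}{(\eta-1)^\eta}.
\]

\begin{theorem}[Federated Oracle Complexity of $\lrgd$]
\label{thm:main}
Assume A1--A5, $0<\epsilon\le Q/4$, and $\eta>(2\alpha+2)d$. Suppose that
\begin{equation}
\label{eq:rank}
r\ge\max\left\{e\sqrt d\,2^d(\eta+d)^d,\ \left(A\sqrt{\frac{\kappa\Delta}{(\kappa-1)\epsilon}}\right)^{\frac{d}{\eta-(2\alpha+2)d}}\right\},
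\end{equation}
and let $S=\big\lceil\log(\Delta/\epsilon)/\log(\kappa/(\kappa-1))\big\rceil$. Then $F(\theta^{(S)})-F_*\le\epsilon$, and
\[
\Gamma(\lrgd)=r^2+rs+rS+\phi mr.
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. Taking $\Omega=\R^p$ and the least integer $r$ allowed by \eqref{eq:rank} gives \cite[Theorem 2]{JMS}.

\subsection{Consistency of the Assumptions}

A strongly convex function on $\R^p$ has unbounded gradient, so A2 and A5 conflict when $\Omega=\R^p$. This is acknowledged in \cite{JMS}, which suggests projecting the iterates. Taking $\Omega$ bounded resolves it without changing the algorithm. A second conflict, which we have not seen recorded, is more serious.

\begin{proposition}[Smoothness Precludes Conditioning]
\label{prop:conflict}
Assume A3, and let $\epsilon$, $\eta$, and $r$ be as in Theorem~\ref{thm:main}. Then A4 fails for every choice of the server's samples and of $\vartheta^{(1)},\dots,\vartheta^{(r)}$.
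\end{proposition}

The proof is in Appendix~\ref{app:conflict}. The principle that smooth kernels have ill-conditioned interpolation matrices is familiar from Schaback's work on radial basis functions \cite{Schaback94,Schaback95}.

Thus \cite[Theorem 2]{JMS} is vacuous as stated, and so is its restatement above. Deriving it from this contradiction would say nothing about the algorithm, and our proof does not do so. It uses A3 and the lower bounds on $\eta$ and $r$ only to obtain the property
\begin{equation}
\label{eq:lowrank}
\text{each $g_i$ has $\rho$-rank at most $r$, where }\ r^{2\alpha+2}\rho\le\delta\triangleq\sqrt{\epsilon/\Delta}.
\end{equation}
It therefore also proves the more general theorem in which \eqref{eq:lowrank} replaces those three hypotheses, and that theorem is not vacuous. For instance, take $p=d=1$, $f(x;\theta)=(\theta-x)^2/2$, $\mu=1$, $L_1=2$, $r=2$, and $\Omega$ bounded, with server samples $0,1$ and parameter values $0,1$. Then $G^{(1)}$ is orthogonal, and \eqref{eq:lowrank} holds with $\rho=0$.

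Alternatively, one can keep the H\"older assumption and the rank \eqref{eq:rank}, and replace A4 with a relaxation of the maximal volume condition of \cite{GT01,Schneider,GT11}:
\begin{enumerate}
\item[A4$'$)] \textbf{Large volume:} For each $i\in[p]$, the matrix $G^{(i)}$ is invertible, and for each client sample $x$ and each $\theta\in\Omega$, all $r\times r$ minors of
\[
H\triangleq\begin{bmatrix}
g_i(x;\theta)&g_i(x;\vartheta^{(1)})\ \cdots\ g_i(x;\vartheta^{(r)})\\
\bg_i(\theta)&G^{(i)}
\end{bmatrix}
\]
are at most $r^{2\alpha}|\det G^{(i)}|$ in absolute value.
\end{enumerate}

\begin{proposition}[A Consistent Version]
\label{prop:volume}
Theorem~\ref{thm:main} holds with A4$'$ in place of A4 and A5, for any $B>0$. For all $p$, $d$, $\alpha\ge1$, $\eta>(2\alpha+2)d$, and $\epsilon\in(0,1]$, there are a loss, server samples, and parameter values that satisfy the resulting hypotheses for arbitrary client data.
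\end{proposition}

This is proved in Appendix~\ref{app:volume}. Assumption A4$'$ asks that the server's samples and parameter values be well placed, and we do not claim it for arbitrary server data.

\section{Analysis of Low Rank Approximation}
\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:grid}}

\begin{proof}
The polynomials of degree at most $l$ in $d$ variables form a space of dimension $D=\binom{l+d}{d}\le(l+d)^d/d!$. Let $q$ be the largest integer with $q^dD\le r$. Since $d!\ge2^{d-1}$, the hypothesis on $r$ gives $q\ge4$. Since $d!\ge(d/e)^d$ and $5e/4<4$,
\begin{equation}
\label{eq:mesh}
r^{1/d}<(q+1)D^{1/d}\le\frac{5q}{4}\cdot\frac{e(l+d)}{d}\le\frac{4q(l+d)}{d}.
\end{equation}
Partition $[0,1]^d$ into $q^d$ cubes of side $1/q$. Let $V$ consist of the functions that are polynomials of degree at most $l$ on each cube, so that $\dim V\le r$.

Let $h=g(\cdot;\theta)$, and let $P\in V$ agree on each cube with the degree $l$ Taylor polynomial of $h$ at its center. For a point $z+u$ of the cube centered at $z$, put $\psi(t)=h(z+tu)$. Then $\psi^{(l)}(t)=\sum_{i_1,\dots,i_l}\partial_{i_1}\cdots\partial_{i_l}h(z+tu)\,u_{i_1}\cdots u_{i_l}$. Taylor's theorem and the H\"older condition give, for some $t\in[0,1]$,
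\[
|h(z+u)-P(z+u)|=\frac{|\psi^{(l)}(t)-\psi^{(l)}(0)|}{l!}\le\frac{L_2\|u\|_1^\eta}{l!}.
\]
By \eqref{eq:mesh}, $\|u\|_1\le d/(2q)\le(2l+2d)r^{-1/d}$, so the error is at most $\rho_r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cross}}

\begin{proof}
Fix $x$, write $w=w(x)$, and let $V$ be the space in the definition of $\rho$-rank. The $r+1$ evaluations at $x,x^{(1)},\dots,x^{(r)}$ are linearly dependent on $V$. So there are $c_0\in\R$ and $c\in\R^r$, with $|c_0|+\|c\|_1=1$, such that $c_0P(x)=\sum_{j=1}^r c_jP(x^{(j)})$ for all $P\in V$. Each $g(\cdot;\theta)$ is within $\rho$ of some $P\in V$, and hence
\begin{equation}
\label{eq:relation}
\big|c_0\,g(x;\theta)-c^\T\bg(\theta)\big|\le\rho\qquad\text{for all }\theta\in\Omega.
\end{equation}
Every $a\in\R^r$ satisfies
\begin{equation}
\label{eq:stable}
\|a\|_1\le\sqrt r\,\|G^{-1}\|_{\op}\|G^\T a\|_2\le M\max_{k\in[r]}\big|a^\T\bg(\vartheta^{(k)})\big|.
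\end{equation}
Apply this to $a=w$ and to $a=c-c_0w$. By \eqref{eq:weights} and \eqref{eq:relation}, we get $\|w\|_1\le BM$ and $\|c-c_0w\|_1\le M\rho$. Therefore
\begin{gather*}
|c_0|\,\big|g(x;\theta)-w^\T\bg(\theta)\big|\le\rho+\big|(c-c_0w)^\T\bg(\theta)\big|\le(1+BM)\rho,\\
1=|c_0|+\|c\|_1\le|c_0|(1+BM)+M\rho.
\end{gather*}
As $M\rho\le\frac12$, the second line gives $|c_0|\ge1/(2(1+BM))$. Dividing the first line by $|c_0|$ finishes the proof.
\end{proof}

\section{Analysis of Federated Low Rank Gradient Descent}
\label{sec:proof}

It remains to check the constants and run GD. The descent step below is the standard one of Friedlander and Schmidt \cite{FS}, which is also used in \cite{JMS}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Rank.} Since $1\le\eta-1\le l<\eta$, we have $l!\ge(l/e)^l\ge(\eta-1)^\eta/(\eta e^\eta)$, and so $\rho_r\le Ar^{-\eta/d}$. The first term in \eqref{eq:rank} makes Lemma~\ref{lem:grid} applicable, and the second gives $r^{\eta/d-2\alpha-2}\ge A/\delta$. Thus \eqref{eq:lowrank} holds with $\rho=\rho_r$.

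\emph{Gradient error.} Put $M=r^{\alpha+1}$. Since $\epsilon\le Q/4\le\Delta/4$, we have $M\rho\le M^2\rho\le\delta\le\frac12$. By Lemma~\ref{lem:cross}, for each $i\in[p]$, client sample $x$, and $\theta\in\Omega$,
\begin{equation}
\label{eq:entry}
\big|g_i(x;\theta)-w_i(x)^\T\bg_i(\theta)\big|\le2(1+B)^2M^2\rho\le3(B+3)^2\delta.
\end{equation}
Averaging over the samples in \eqref{eq:estimate} and summing the squares over $i$, we get
\[
\big\|\widehat{\nabla F}(\theta)-\nabla F(\theta)\big\|_2^2\le9(B+3)^4p\,\delta^2=2\mu Q\delta^2\qquad\text{for all }\theta\in\Omega.
\]

\emph{Descent.} Let $e_t=F(\theta^{(t)})-F_*$. The average $F$ inherits A1 and A2, which give, for all $\theta,u\in\R^p$,
\[
F\Big(\theta-\frac{u}{L_1}\Big)\le F(\theta)+\frac{\|u-\nabla F(\theta)\|_2^2-\|\nabla F(\theta)\|_2^2}{2L_1},
\qquad
\|\nabla F(\theta)\|_2^2\ge2\mu\big(F(\theta)-F_*\big).
\]
Taking $u=\widehat{\nabla F}(\theta^{(t)})$ shows that $e_{t+1}\le(1-1/\kappa)e_t+Q\delta^2/\kappa$ whenever $\theta^{(t)}\in\Omega$. By induction,
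\[
e_t\le(1-1/\kappa)^te_0+Q\delta^2,
\]
where each iterate stays in $\Omega$ because this bound is at most $e_0+\epsilon$. The choice of $S$ gives $(1-1/\kappa)^S\le\delta^2$. Hence $e_S\le(e_0+Q)\delta^2=\epsilon$.

\emph{Cost.} The three stages of the algorithm cost $r^2$, $rs+\phi mr$, and $rS$, respectively.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The guarantee for $\lrgd$ in \cite{JMS} follows from Taylor's theorem on a grid, one linear dependence, and the usual descent inequality. The same dependence shows that the conditioning assumption is too strong for a H\"older smooth loss at the prescribed rank, and that a condition on minors can take its place. A natural next question is for which losses and distributions randomly drawn server samples and parameter values satisfy such a condition.

\appendices

\section{Proof of Proposition~\ref{prop:conflict}}
\label{app:conflict}

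\begin{proof}
By \eqref{eq:rank}, $r-1\ge2^{d+1}(\eta+d)^d\ge\eta$. So Lemma~\ref{lem:grid} applies to $g=g_1$ with $r-1$ in place of $r$, and
\[
\rho_{r-1}=\Big(1+\frac1{r-1}\Big)^{\eta/d}\rho_r\le e\rho_r.
\]
The evaluations at the $r$ server samples are dependent on a space of dimension at most $r-1$. As in \eqref{eq:relation}, there is $c\in\R^r$ with $\|c\|_1=1$ and $|c^\T\bg(\theta)|\le e\rho_r$ for all $\theta\in\Omega$.

Put $M=r^{\alpha+1}\ge4$. The first step of the proof of Theorem~\ref{thm:main} gives $M^2\rho_r\le\delta\le\frac12$. If A4 held, then \eqref{eq:stable} would give $1\le eM\rho_r\le e/(2M)<1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:volume}}
\label{app:volume}

\begin{proof}
Assumptions A4 and A5 were used only to obtain \eqref{eq:entry}. We derive it from A4$'$ by the cofactor argument of \cite{GT01,Schneider,GT11}. By \eqref{eq:lowrank}, the relation \eqref{eq:relation} holds for $g=g_i$. Thus the row vector $b=(c_0,-c^\T)$ has $\|b\|_1=1$ and $\|bH\|_\infty\le\rho$. Taking $\ell^1$-norms in $(\det H)\,b=(bH)\adj H$ gives
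\[
|\det H|\le\rho\,(r+1)^2r^{2\alpha}|\det G^{(i)}|\le4\delta\,|\det G^{(i)}|.
\]
By the Schur complement formula, $\det H/\det G^{(i)}=g_i(x;\theta)-w_i(x)^\T\bg_i(\theta)$. This proves \eqref{eq:entry}.

For the second claim, let $\theta^{(0)}=0$ and
\[
f(x;\theta)=\sum_{i=1}^p\int_0^{\theta_i}\gamma(x;t)\,dt,\qquad\gamma(x;t)\triangleq4t+e^{x_1\sin t},
\]
so that $g_i(x;\theta)=\gamma(x;\theta_i)$. We have $1\le\partial_t\gamma\le7$, and every $x$-derivative of $\gamma$ of positive order is bounded by $e$. Hence A1--A3 hold with $\mu=1$, $L_1=7$, and $L_2=e$, and $\epsilon\le1\le Q/4$.

For every dataset, $\nabla F(0)=(1,\dots,1)^\T$, so $F(\theta)\ge F(0)-\sqrt p\,\|\theta\|_2+\|\theta\|_2^2/2$. It follows that $F(0)-F_*\le p/2$, and that we may take $\Omega=I^p$ with $I=[-3\sqrt p,3\sqrt p]$. In particular, we can fix an $r$ satisfying \eqref{eq:rank} before choosing any data.

Now choose $x^{(1)},\dots,x^{(r)}\in[0,1]^d$ and $t_1,\dots,t_r\in I$ to maximize $\big|\det[\gamma(x^{(j)};t_k)]_{j,k}\big|$, and put $\vartheta^{(k)}=(t_k,\dots,t_k)^\T$. The maximum exists by compactness. It is positive because the functions $\gamma(\cdot;t)$, $0<t<1$, are linearly independent. Every $r\times r$ minor of $H$ is one of the determinants over which we maximized, so A4$'$ holds.
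\end{proof}

\end{document}
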